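# Schelling Games with Random Stubborn Agents: Large-Scale Integration in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Schelling games in which each node independently hosts, with probability $p$, a stubborn agent of a uniformly random type. When $p=0$, the optimal assignments of a nearly full grid separate the types into large regions. We show that an arbitrarily small positive $p$ reverses this outcome. For $k$ types of linear size on the toroidal grid, and small $p$, there is a threshold at $4(1-1/k)$ empty nodes per stubborn agent. Below it, every nearly optimal assignment is integrated at large scales; above it, some optimal assignment is completely segregated. If the noise is low but positive and the fraction of empty nodes is small enough, noisy selfish jumps reach large-scale integration from any start, after a constant expected number of moves per agent. For two equally large types with linear utilities, this dynamic result holds on every large connected planar graph of bounded degree, for every $p\in(0,1)$, every positive noise level and every vacancy rate.

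## 1 Introduction

Residential segregation is usually reported at the level of districts. One divides a city into areas and asks what fraction of one group would have to move for two groups to be spread in the same way (Duncan and Duncan, 1955). Schelling (1971) argued that imbalance on this scale can arise from preferences that concern only a resident's immediate neighbors.

Rigorous work has largely supported him. Young (2001) and Zhang (2004) showed that when agents relocate and occasionally make mistakes, the states that prevail in the long run are segregated. Bhakta, Miracle and Randall (2014) proved clustering at a fixed low noise level. Brandt et al. (2012) and Immorlica et al. (2017) studied the size of the homogeneous regions that form without noise. In these models no agent is tied to her location.

Elkind, Gan, Igarashi, Suksompong and Voudouris (2019) introduced a game in which some agents are *stubborn* and never move, while the others are *strategic* and jump to empty nodes to raise the fraction of their neighbors who share their type. They used carefully placed stubborn agents to obtain hardness results and inefficiency bounds. We ask whether stubborn agents matter in the ordinary case, when they are few and scattered at random. Such agents favor no type in any part of the city, so one might expect them to leave segregation intact.

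### 1.1 Our contribution

We show that in two dimensions they can remove it. We call an assignment *integrated at large scales* if its dissimilarity index is small for every division of the city into districts with a sufficiently small total boundary, even a division chosen after seeing the assignment. All results hold with high probability in large cities in which every type has a linear number of strategic agents.

- **Social welfare (Theorem 4.1).** Consider the $k$-type game of Elkind et al. on the toroidal grid, with a small positive density $p$ of stubborn agents. If there are fewer than $4(1-1/k)$ empty nodes per stubborn agent, every nearly optimal assignment is integrated at large scales. If there are more, some optimal equilibrium is completely segregated. The gap between the two regimes vanishes as $p\to0$.
- **Dynamics (Theorem 5.1).** In the same game, with low positive noise and a small enough fraction of empty nodes, selfish jumps integrate the city from any initial assignment. The expected number of moves per agent does not depend on the size of the city.
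- **General topologies (Theorem 6.2).** For two equally large types with linear utilities, the dynamic result holds on all connected planar graphs of bounded degree. Here the density $p\in(0,1)$, the positive noise level and the vacancy rate are arbitrary.

The mechanism is as follows. A region of $r$ nodes has a random surplus of about $\sqrt{pr}$ stubborn agents of some type, and in the plane its boundary can be as short as $\sqrt r$. These quantities have the same order in $r$. So at every scale a positive fraction of regions do better by following their own surplus than by following their surroundings, and the effect accumulates over many scales.

Our results do not say that next-door neighbors are mixed. For small $p$, most agents in an optimal assignment have no neighbor of another type. The districts in our proofs are also very large, with size doubly exponential in $1/p$.

Section 2 defines the model and Section 3 proves the main tool. Sections 4 and 5 treat welfare and dynamics on the grid. Section 6 covers linear utilities and other topologies.

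### 1.2 Other related work

Research on Schelling games has concentrated on existence, convergence, complexity and worst-case efficiency (Chauhan et al., 2018; Echzell et al., 2019; Agarwal et al., 2021; Bullinger et al., 2021; Kreisel et al., 2022). Stauffer and Solomon (2007) discuss the link with the Ising model. Damron et al. (2015) study noiseless majority dynamics with random frozen vertices, where agents change type instead of moving.

The heuristic above is due to Imry and Ma (1975), for magnets in a random field. Aizenman and Wehr (1990) made it rigorous on $\mathbb Z^2$. Quantitative versions are due to Chatterjee (2018), Aizenman and Peled (2019) and Dario, Harel and Peled (2021), and Ayuso Ventura et al. (2026) treat the hard-core model. Theorem 3.2 adapts the central idea of this work, which is to compare a boundary bound with the effect of biasing the disorder. With two types and no empty nodes on $\mathbb Z^2$, the Gibbs measure of our game is a random-field Ising model, and we claim no novelty for that static case.

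For general systems, the known theorems control the quantity to which a random field is linearly coupled. Stubborn agents are hard constraints, and with three or more types our game is not monotone. We must also handle fixed population sizes, graphs without symmetry, and a dynamics that need not have a potential. For the dynamics we use the entropy method of Holley (1971) and Guo, Papanicolaou and Varadhan (1988).

## 2 The Model

**Topologies.** A *topology* is a connected graph $G=(V,E)$ with $N$ nodes. For $A\subseteq V$, let $\partial A$ be the set of edges with exactly one endpoint in $A$. The *grid* is the $4$-regular $\sqrt N\times\sqrt N$ torus.

A topology is *$(a,\Delta)$-separable* if its degrees are at most $\Delta$ and every set of $m\ge2$ nodes splits into two parts of size at most $2m/3$ that are joined by at most $a\sqrt m$ edges. In an $m$-node graph that excludes a fixed minor, one can delete $O(\sqrt m)$ nodes and leave two nonadjacent sides of size at most $2m/3$ (Lipton and Tarjan, 1979; Alon, Seymour and Thomas, 1990). Distributing the deleted nodes between the sides shows that the grid and all planar topologies of maximum degree $\Delta$ are separable, with $a$ depending only on $\Delta$.

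**Agents.** There are $k\ge2$ types. Agents of the same type are *friends*, and agents of different types are *enemies*. Fix $p\in(0,1)$. Independently for each node $v$, let $\xi_v=c$ with probability $p/k$ for each $c\in[k]$, and let $\xi_v=*$ otherwise. If $\xi_v=c$, then $v$ hosts a stubborn agent of type $c$. The remaining nodes are *free* and form the set $U$.

A *state* is a map $\sigma:V\to\{0,1,\dots,k\}$ that agrees with $\xi$ outside $U$, where $0$ means empty. Agents on free nodes are strategic. Let $n_c(A,\sigma)$ count the nodes $v\in A\cap U$ with $\sigma_v=c$. Write $n_c(\sigma)=n_c(V,\sigma)$ and $\mathbf n(\sigma)=(n_0(\sigma),\dots,n_k(\sigma))$.

A *population* is a vector $\mathbf n=(n_0,\dots,n_k)$ of nonnegative integers with sum $|U|$ and $n_0\ge1$. It is *$\varepsilon$-admissible* if $n_c\ge\varepsilon N$ for all $c\in[k]$. Its *assignments* are the states with $\mathbf n(\sigma)=\mathbf n$.

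**Utilities.** Consider a strategic agent with $f$ adjacent friends and $e$ adjacent enemies. Her *fractional utility* is $f/(f+e)$, or $0$ if $f=0$. Her *linear utility* is $\alpha f-\beta e$, for fixed $\alpha,\beta\ge0$. Both versions appear in Elkind et al. The *social welfare* is the total utility of the strategic agents. An assignment is an *equilibrium* if no strategic agent gains by jumping to an empty node.

**Dynamics.** We use logit dynamics (Blume, 1993) with parameter $\gamma\in(0,\infty)$; large $\gamma$ means low noise. Each strategic agent has an independent Poisson clock of rate one. When it rings, she picks a uniformly random empty node. She jumps there with probability $1/(1+e^{-\gamma x})$, where $x$ is her gain in utility. The assignment at time $t$ is $\sigma^t$.

**Segregation.** Let $\mathcal A_\delta=\{A\subseteq V:|\partial A|\le\delta N\}$, and define
$$\mathrm{Seg}_\delta(\sigma)=\max_{b,c\in[k]}\ \max_{A\in\mathcal A_\delta}\left(\frac{n_b(A,\sigma)}{n_b}-\frac{n_c(A,\sigma)}{n_c}\right).$$
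This is the largest dissimilarity index $\frac12\sum_i|n_b(A_i,\sigma)/n_b-n_c(A_i,\sigma)/n_c|$ over all pairs of types and all partitions $(A_i)$ that cut at most $\delta N$ edges. On the grid, these include the partitions into squares of side at least $2/\delta$.

A set is determined by its boundary and the membership of one node. Hence, for $\delta<1$,
$$|\mathcal A_\delta|\le 2\exp\big((\Delta\delta+\delta\log(1/\delta))N\big).\tag{1}$$

*With high probability* (w.h.p.) refers to $\xi$ as $N\to\infty$, uniformly over the topologies considered. The population and the initial assignment may depend on $\xi$. We will use McDiarmid's inequality: if changing one $\xi_v$ changes $X(\xi)$ by at most $M$, then $\Pr[X\ge \mathbb EX+t]\le\exp(-2t^2/(M^2N))$.

## 3 The Influence of a Stubborn Agent

In this section we show that if the stubborn agents of every region can affect a quantity only in proportion to the region's boundary, then a typical stubborn agent has almost no expected effect on it. We start with a standard decomposition.

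**Lemma 3.1.** *An $(a,\Delta)$-separable topology has partitions $\mathcal P_r$, for $1\le r<N$, such that every part of $\mathcal P_r$ has size in $(r/3,r]$, at most $6aN/\sqrt r$ edges join different parts, and $\mathcal P_r$ refines $\mathcal P_{r'}$ for $r\le r'$.*

*Proof.* Split $V$ recursively, and obtain $\mathcal P_r$ by stopping at sets of size at most $r$. When a set of size $m$ is split, charge $a/\sqrt m$ to each of its nodes. The total charge to a node is at most $ar^{-1/2}\sum_{i\ge0}(2/3)^{i/2}\le6a/\sqrt r$. ∎

Let $\xi^{v\to b}$ be $\xi$ with $\xi_v$ replaced by $b$. For types $b,c$, put
$$\nabla_v^{bc}X=X(\xi^{v\to b})-X(\xi^{v\to c}).$$
This quantity does not depend on $\xi_v$.

**Theorem 3.2.** *For all $k,a,\Delta,p$ and $\zeta>0$, the following holds for all sufficiently small $h>0$ and all sufficiently large $(a,\Delta)$-separable topologies. Suppose that, for every $B\subseteq V$,*
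$$|X(\xi)-X(\xi')|\le|\partial B|+h|B|\quad\text{whenever }\xi,\xi'\text{ agree outside }B.\tag{2}$$
*Then $\sum_v|\mathbb E\,\nabla_v^{bc}X|\le\zeta N$ for all types $b,c$.*

*Proof.* Assume $b\ne c$. We will choose a large $K$ and then a large integer $J\ge kK/p$. Let $N>J^{J+1}$ and $h\le J^{-(J+1)/2}$. Put $g_v=\nabla_v^{bc}X$. By (2), $|g_v|\le M:=\Delta+1$.

*Choosing a scale.* Let $g_{v,j}$ be the conditional expectation of $g_v$ given $\xi$ on the part of $\mathcal P_{J^j}$ that contains $v$. This is a martingale in $j$, bounded by $M$. Its increments are orthogonal, so some $j\in[J]$ satisfies
$$\sum_v\mathbb E(g_{v,j+1}-g_{v,j})^2\le M^2N/J.$$
Put $r=J^{j+1}$. Let $s_v\in\{-1,1\}$ be the sign of $\mathbb Eg_v$. For $B\in\mathcal P_r$, define $Y_B=\sum_{v\in B}s_vg_{v,j+1}$, so that $\mathbb EY_B=\sum_{v\in B}|\mathbb Eg_v|$.

The sum $\sum_{v\in B}s_vg_{v,j}$ consists of independent contributions from the parts of $\mathcal P_{J^j}$ inside $B$. Its variance is therefore at most $M^2J^j|B|\le3M^2|B|^2/J$. The triangle and Cauchy–Schwarz inequalities give
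$$\sum_{B\in\mathcal P_r}\sqrt{\operatorname{Var}Y_B}\le MN\sqrt{3/J}+MN/\sqrt J\le3MN/\sqrt J.\tag{3}$$

*Biasing the types.* Fix $B\in\mathcal P_r$, and let $0\le t\le t_0:=K/\sqrt r$. Note that $t_0\le p/k$. Let $\mathbb E_t$ refer to the product law on $B$ that gives $\xi_v=b$ probability $p/k+s_vt$, gives $\xi_v=c$ probability $p/k-s_vt$, and leaves the other probabilities unchanged. Its density with respect to the original law has second moment $(1+2kt^2/p)^{|B|}\le e^{2kK^2/p}$. By Cauchy–Schwarz,
$$\mathbb E_tY_B\ge\mathbb EY_B-e^{kK^2/p}\sqrt{\operatorname{Var}Y_B}.$$
Let $X_B$ be the conditional expectation of $X$ given $\xi$ on $B$. Differentiating the product law gives $\frac{d}{dt}\mathbb E_tX_B=\mathbb E_tY_B$. By (2), any two values of $X_B$ differ by at most $|\partial B|+h|B|$. Integrating over $[0,t_0]$, we obtain
$$\mathbb EY_B\le\frac{|\partial B|+h|B|}{t_0}+e^{kK^2/p}\sqrt{\operatorname{Var}Y_B}.$$
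Sum over $B$, using Lemma 3.1, (3) and $h\sqrt r\le1$:
$$\frac1N\sum_v|\mathbb Eg_v|\le\frac{12a+1}{K}+\frac{3Me^{kK^2/p}}{\sqrt J}.$$
Choose $K$ and then $J$ so that each term is at most $\zeta/2$. ∎

## 4 Social Welfare

In this section the topology is the grid and utilities are fractional.

Suppose first that there are no stubborn agents. Placing the types in bands loses only $O(\sqrt N)$ utility, so every optimal assignment has $O(\sqrt N)$ edges between enemies. If $n_0\le\delta N/8$ and $N$ is large, the nodes of any one type then form a set in $\mathcal A_\delta$. Thus every optimal assignment has $\mathrm{Seg}_\delta=1$. The next theorem shows that the picture changes discontinuously at $p=0$.

**Theorem 4.1.** *Fix $k\ge2$ and $\varepsilon\in(0,1)$, and let $\theta=4(1-1/k)$. There is $p_0>0$ such that for every $p\in(0,p_0)$ there is $\delta>0$ for which the following holds w.h.p. on the grid, for all $\varepsilon$-admissible populations.*

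- *If $n_0\le(\theta-\varepsilon)pN$, every assignment whose social welfare is within $\delta N$ of the optimum has $\mathrm{Seg}_\delta\le\varepsilon$.*
- *If $n_0\ge(\theta+\varepsilon)pN$, some assignment with $\mathrm{Seg}_\delta=1$ gives every strategic agent utility $1$. It is therefore optimal and an equilibrium.*

We begin with the second statement. Throughout this section, the constants in $O(\cdot)$ depend only on $k$ and $\varepsilon$.

*Proof of the second statement.* Call a free node *$c$-safe* if all adjacent stubborn agents have type $c$. View each row as a path. Call a $c$-safe node *$c$-usable* if it has a $c$-safe neighbor on that path.

A node fails to be $c$-safe with probability at most $p+\theta p$. Away from the ends of a row, a $c$-safe node that is not $c$-usable has at least two stubborn agents within distance two, which has probability $O(p^2)$. These events are local. So for small $p$, McDiarmid's inequality applied to each row shows that w.h.p. every row has at least $(1-p-\theta p-\varepsilon p/4)\sqrt N$ nodes that are $c$-usable, for every $c$. Also, w.h.p., $\sum_{c\ge1}n_c\le(1-p-\theta p-3\varepsilon p/4)N$.

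Fill the $1$-usable nodes row by row, from left to right, until $n_1$ agents have been placed. Leave the next row without strategic agents, continue with type $2$, and so on. This uses at most $(1-\varepsilon p/2)\sqrt N+2k\le\sqrt N$ rows.

No strategic agent has an adjacent enemy. Only the last agent of a type can lack an adjacent friend, and only if she is first in her run of usable nodes. In that case, move an end agent of an earlier run of length at least three to the node after her. Such a run exists because more than three quarters of each row is usable. Every utility is now $1$. Each type occupies its own band, whose boundary has $2\sqrt N\le\delta N$ edges. ∎

We prove the first statement in a slightly more general form, which Section 5 will need. Fix $\omega\in\{0,1\}$. The *loss* of a strategic agent with utility $u$ and $e'$ adjacent stubborn enemies is $1-u+\omega e'/4$. Let $L(\sigma)$ be the total loss, and let $L^*$ be its minimum over the assignments of the given population. For $\omega=0$, minimizing $L$ is the same as maximizing social welfare.

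**Proposition 4.2.** *For each $\omega\in\{0,1\}$, the first statement of Theorem 4.1 holds for all assignments with $L(\sigma)\le L^*+\delta N$. One may take $\delta\le p$.*

We choose constants in the following order: $\zeta$ small in terms of $k$ and $\varepsilon$; then $K$ large; then a large integer $D$; and then $p$ small.

Let $\ell=\lceil K/\sqrt p\rceil$. Partition the grid into rectangular *boxes* with sides in $[\ell,2\ell]$, so that each box $Q$ satisfies $K^2\le p|Q|\le5K^2$. A box is *sparse* if its stubborn agents are at $\ell_\infty$-distance more than $5D$ from each other and from the outside of the box. This fails with probability $O(K^2D^2p+KD\sqrt p)\le\zeta$.

An edge is *defective* unless it joins two friends. An agent with $e$ adjacent enemies has loss at least $e/4$. Hence the number of defective edges is at most
$$4n_0(\sigma)+4L(\sigma)+2|V\setminus U|.\tag{4}$$
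A box is *clean* in a state if it is sparse and contains at most $D$ defective edges.

**Lemma 4.3.** *Every clean box $Q$ has a type $s(Q)$ with the following properties.*

1. *All but a $\zeta$ fraction of the nodes of $Q$ hold agents of type $s(Q)$.*
2. *The stubborn nodes $v\in Q$ lie in disjoint rectangles $R_v\subseteq Q$ of at most $25D^2$ nodes. Each $R_v$ extends at least three steps from $v$ in every direction, and its two outermost layers consist of strategic agents of type $s(Q)$.*
3. *Let $R_v^\circ$ be $R_v$ without its outermost layer. If $\xi_v\ne s(Q)$, then each of the four axis-parallel rays from $v$ in $R_v^\circ\setminus\{v\}$ contains an empty node or has total loss at least $(1+\omega)/4$.*

*Proof.* At most $D$ rows and $D$ columns of $Q$ contain a defective edge. Each of the other rows and columns is filled by a single type. Rows meet columns, so this is the same type $s(Q)$ for all of them. Property 1 follows because $D/\ell\le\zeta$.

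Consider the $D+1$ pairs of rows at distances $(2,3),(4,5),\dots,(2D+2,2D+3)$ above $v$. In one pair, neither row contains a defective edge. Choosing such a pair in each of the four directions defines $R_v$, and sparseness gives property 2.

For property 3, take the first node on the ray that does not hold an agent of type $\xi_v$. It exists by property 2. If it is empty, we are done. If it is occupied and adjacent to $v$, its agent has loss at least $(1+\omega)/4$. Otherwise the ray contains two adjacent strategic enemies, whose total loss is at least $1/2$. ∎

Below the threshold, there are too few empty nodes to isolate the stubborn agents.

**Lemma 4.4.** *W.h.p., every state with $n_0(\sigma)\le(\theta-\varepsilon)pN$ has $L(\sigma)\ge\varepsilon pN/8$.*

*Proof.* Call a box *typical* if it is sparse and contains at least $(1-\zeta)p|Q|/k$ stubborn agents of each type. For large $K$, Chebyshev's inequality shows that this has probability at least $1-2\zeta$. Boxes are independent. So w.h.p. the typical boxes cover at least $(1-3\zeta)N$ nodes, and $|V\setminus U|\le2pN$.

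Suppose that $L(\sigma)<\varepsilon pN/8$. By (4) there are $O(pN)$ defective edges. The boxes with more than $D$ of them therefore cover $O(K^2N/D)\le\zeta N$ nodes.

In a typical clean box, at least $(1-\zeta)(1-1/k)p|Q|$ stubborn agents have a type other than $s(Q)$. Each supplies four rays. These rays are disjoint, and each contributes at least $1$ to $n_0(\sigma)+4L(\sigma)$. Thus
$$n_0(\sigma)+4L(\sigma)\ge(1-5\zeta)\theta pN\ge(\theta-\varepsilon/2)pN,$$
which is a contradiction. ∎

Next we replace the population constraints by prices. For $y\in\mathbb R^{k+1}$, define $\mathrm{cost}_y(\tau)=L(\tau)+y\cdot\mathbf n(\tau)$. Let
$$\mathcal Y=[\varepsilon/40,12]\times[0,50p/\varepsilon]^k,$$
where the first coordinate $y_0$ is the price of an empty node.

**Lemma 4.5.** *W.h.p., for every $\varepsilon$-admissible population with $n_0\le(\theta-\varepsilon)pN$ there is $y\in\mathcal Y$ such that every state $\tau$ satisfies*
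$$L^*+y\cdot\mathbf n\le\mathrm{cost}_y(\tau)+O(N^{3/4}).\tag{5}$$

*Proof.* By the minimax theorem,
$$\max_{\|y\|_\infty\le6}\ \min_\tau\big(\mathrm{cost}_y(\tau)-y\cdot\mathbf n\big)=\min_P\big(\mathbb E_PL+6\|\mathbb E_P\mathbf n(\tau)-\mathbf n\|_1\big),$$
where $P$ ranges over distributions on states. Take an optimal $P$. Cut the grid into rectangles with sides of order $N^{1/4}$, and fill each one from an independent sample of $P$.

The resulting state has expected loss at most $\mathbb E_PL+O(N^{3/4})$, since only border nodes are affected. Its count vector has mean $\mathbb E_P\mathbf n(\tau)$ and standard deviations $O(N^{3/4})$. Changing one free node changes $L$ by at most $6$. Correcting the counts therefore shows that $L^*$ exceeds the minimax value by at most $O(N^{3/4})$. This proves (5) for some $y$ with $\|y\|_\infty\le6$.

Adding a constant to all prices preserves (5). So we may assume that $y_b=\min_{c\ge1}y_c=0$ for some type $b$, and that $\|y\|_\infty\le12$.

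Let $\tau$ put type $b$ on all $b$-safe nodes and leave the other free nodes empty. W.h.p., for each $b$, we have $n_0(\tau)=(\theta p+O(p^2))N$. An agent has positive loss in $\tau$ only if all four of her neighbors are empty, which requires two nearby stubborn agents. Hence w.h.p. $L(\tau)=O(p^2N)$. Now (5) gives
$$L^*+\sum_{c\ge1}y_cn_c\le y_0\,(n_0(\tau)-n_0)+O(p^2N),$$
where $0\le n_0(\tau)-n_0\le4pN$. For small $p$, Lemma 4.4 forces $y_0\ge\varepsilon/40$. Since $n_c\ge\varepsilon N$, we also get $y_c\le50p/\varepsilon$. ∎

We now reward type $c$ for settling in a set $A$, and show that a small reward cannot attract more than a proportional share. For $y\in\mathcal Y$, define
$$F_h(\xi)=\min_\tau\big(\mathrm{cost}_y(\tau)-h\,n_c(A,\tau)\big),$$
where the minimum is over all states.

**Lemma 4.6.** *There is $h\in(0,p]$, independent of $N$, such that the following holds for large $N$. For every $y\in\mathcal Y$ there are numbers $q_1,\dots,q_k$ with sum $1$ such that, for all $A\subseteq V$ and $c\in[k]$,*
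$$\mathbb E[F_0-F_h]\le h\big(q_c|A|+O(\zeta N)\big).$$
*Moreover, $(F_0-F_h)/8$ satisfies (2).*

*Proof.* Fix $B\subseteq V$. Deleting the edges of $\partial B$ changes the loss of any state by at most $2|\partial B|$. After the deletion, each minimization splits into a problem inside $B$ and a problem outside $B$. The inside values for $F_0$ and $F_h$ differ by at most $h|B|$. So $F_0-F_h$ is within $4|\partial B|+h|B|$ of a function of $\xi$ outside $B$, which proves the last claim.

By translation invariance, $a_{ij}=\mathbb E\nabla_v^{ij}F_0$ does not depend on $v$. It is antisymmetric in the types $i,j$ and does not depend on $A$ or $c$. For small $h$, Theorem 3.2 gives
$$\sum_v|\mathbb E\nabla_v^{ij}F_h-a_{ij}|\le\zeta N.\tag{6}$$

We next compute these influences in a second way. Fix a minimizer $\tau=\tau(\xi)$ for $F_h$. Cleanness and $s(Q)$ now refer to $\tau$. Comparing $\tau$ with the state that puts type $1$ on all free nodes gives
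$$L(\tau)+y_0n_0(\tau)\le2|V\setminus U|+O(pN).$$
By (4), the expected number of defective edges is $O(pN)$. Markov's inequality yields
$$\sum_Q|Q|\Pr[Q\text{ is not clean}]\le\zeta N+O(K^2N/D)\le2\zeta N.\tag{7}$$

Put $\kappa=\min\{4y_0,1+\omega\}\ge\varepsilon/10$. Suppose that $Q$ is clean, $s=s(Q)$, and $v\in Q$ has $\xi_v=i$. Change this stubborn agent to type $j$, and put type $s$ on all other nodes of $R_v$. If $j\ne s$ and $4y_0<1+\omega$, also empty the four neighbors of $v$.

No loss outside $R_v^\circ$ changes. Inside $R_v^\circ$, the loss plus the price of the empty nodes was at least $\kappa\mathbf 1[i\ne s]$ by Lemma 4.3, and it is now exactly $\kappa\mathbf 1[j\ne s]$. The other terms of the objective change by $O(D^2p)\le\zeta$. In any box, changing only the type of a stubborn agent changes the objective by at most $5$. Hence every $v\in Q$ with $\xi_v=i$ satisfies $\nabla_v^{ij}F_h\ge W$, where
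$$W=\begin{cases}\kappa\big(\mathbf 1[s(Q)=j]-\mathbf 1[s(Q)=i]\big)-\zeta&\text{if }Q\text{ is clean},\\-5&\text{otherwise.}\end{cases}$$

Let $Z$ be the number of stubborn agents of type $i$ in $Q$. Its mean is $z=p|Q|/k\ge K^2/k$, and $\mathbb E|Z-z|\le\sqrt z$. Since $\nabla_v^{ij}F_h$ is independent of $\xi_v$,
$$\frac pk\sum_{v\in Q}\mathbb E\nabla_v^{ij}F_h=\mathbb E\sum_{v\in Q:\,\xi_v=i}\nabla_v^{ij}F_h\ge\mathbb E[ZW]\ge z\,\mathbb EW-5\sqrt z.$$
Divide by $z$, and note that $5/\sqrt z\le\zeta$ for large $K$. Exchanging $i$ and $j$ gives the matching upper bound.

Write $P_Q(j)$ for the probability that $Q$ is clean and $s(Q)=j$. The two bounds, together with (6) and (7), give
$$\sum_Q|Q|\,\big|\kappa\big(P_Q(j)-P_Q(i)\big)-a_{ij}\big|=O(\zeta N).$$
Define $q_j=\frac1k+\frac1{k\kappa}\sum_ia_{ij}$. These numbers sum to $1$ by antisymmetry. Averaging the last display over $i$ and using (7), we get $\sum_Q|Q|\,|P_Q(j)-q_j|=O(\zeta N)$.

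By property 1 of Lemma 4.3 and (7), it follows that $\mathbb E\,n_c(A,\tau)\le q_c|A|+O(\zeta N)$. Finally, $F_0\le\mathrm{cost}_y(\tau)$, so $F_0-F_h\le h\,n_c(A,\tau)$. ∎

*Proof of Proposition 4.2.* Fix a finite $h\zeta$-net of $\mathcal Y$ in the maximum norm. By McDiarmid's inequality, $F_0-F_h$ exceeds its mean by $h\zeta N$ with probability $\exp(-\Omega(h^2\zeta^2N))$. Take $\delta\le h\zeta$ small enough that (1) permits a union bound. Then w.h.p.
$$F_0-F_h\le h\big(q_c|A|+O(\zeta N)\big)$$
for all $y$ in the net, all $c$ and all $A\in\mathcal A_\delta$.

Let $L(\sigma)\le L^*+\delta N$. Round the prices of Lemma 4.5 to a point $y$ of the net. Then $\mathrm{cost}_y(\sigma)\le F_0+O(h\zeta N)$. Since $F_h\le\mathrm{cost}_y(\sigma)-h\,n_c(A,\sigma)$, we obtain
$$n_c(A,\sigma)\le q_c|A|+O(\zeta N)\quad\text{for all }c\in[k],\ A\in\mathcal A_\delta.$$
The left sides sum over $c$ to at least $|A|-6pN$, and $\sum_cq_c=1$. Hence $|n_c(A,\sigma)-q_c|A||=O(\zeta N)$. Using this for both $A$ and $V$ gives
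$$\frac{n_c(A,\sigma)}{n_c}=\frac{|A|}N+O(\zeta).$$
For small $\zeta$, this implies $\mathrm{Seg}_\delta(\sigma)\le\varepsilon$. ∎

## 5 Jump Dynamics

We now show that the agents reach integration by their own moves.

**Theorem 5.1.** *Fix $k\ge2$ and $\varepsilon\in(0,1)$. For every sufficiently small $p>0$ there are $\delta,\gamma_0>0$ such that for every $\gamma\in[\gamma_0,\infty)$ there are $\rho,T>0$ with the following property. W.h.p. on the grid with fractional utilities, for every $\varepsilon$-admissible population with $n_0\le\rho N$ and every initial assignment,*
$$\Pr[\mathrm{Seg}_\delta(\sigma^t)>\varepsilon]\le\varepsilon\quad\text{for all }t\ge T.$$

The constants do not depend on $N$. The proof uses a relaxation bound, which we state for general topologies.

Let $\Phi(\sigma)$ be $\alpha$ times the number of edges between friends minus $\beta$ times the number of edges between enemies. Up to a factor of two, this is the potential of Elkind et al. for linear utilities. A jump changes $\Phi$ by exactly the mover's gain in linear utility. For $\lambda\in\mathbb R^k$, define a distribution on all states by
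$$\nu_\lambda(\sigma)\propto\exp\Big(\gamma\Phi(\sigma)+\sum_{c\ge1}\lambda_cn_c(\sigma)\Big).$$
Let $\pi\propto e^{\gamma\Phi}$ be its conditional distribution on the assignments of the given population. Let $\mu_t$ be the law of $\sigma^t$, and write $H(\mu\,|\,\nu)=\mathbb E_\mu\log(\mu/\nu)$. If $\mu$ is supported on assignments, then $H(\mu\,|\,\nu_\lambda)-H(\mu\,|\,\pi)$ is nonnegative and does not depend on $\mu$.

**Lemma 5.2.** *Fix $k,a,\Delta,\alpha,\beta,\gamma,\varepsilon$ and $\eta>0$. There are $\Lambda,T,\rho>0$ such that the following holds for every large $(a,\Delta)$-separable topology, every $\xi$ and every $\varepsilon$-admissible population. Suppose that either*

- *(a) utilities are linear with coefficients $\alpha,\beta$; or*
- *(b) utilities are fractional, the topology is $\Delta$-regular, $n_0\le\rho N$, and $(\alpha,\beta)=(1/\Delta,0)$.*

*Then there is $\lambda\in[-\Lambda,\Lambda]^k$ such that $H(\mu_t\,|\,\nu_\lambda)\le\eta N$ for all $t\ge T$ and all initial assignments.*

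Write $\sigma\sim\sigma'$ if the two assignments differ by one jump. For a distribution $\mu$ on assignments, put $f=\mu/\pi$ and
$$\mathcal D(\mu)=\frac1{n_0}\sum_\sigma\pi(\sigma)\sum_{\sigma'\sim\sigma}\Big(\sqrt{f(\sigma')}-\sqrt{f(\sigma)}\Big)^2.$$
The following inequality is proved in the appendix.

**Lemma 5.3.** *With the parameters of Lemma 5.2, there are $\Lambda,\Gamma$ such that, for every large $(a,\Delta)$-separable topology, every $\xi$ and every population, some $\lambda\in[-\Lambda,\Lambda]^k$ satisfies $H(\mu\,|\,\nu_\lambda)\le\eta N/2+\Gamma\mathcal D(\mu)$ for all distributions $\mu$ on assignments.*

*Proof of Lemma 5.2.* Here $C$ denotes constants that depend only on $k,a,\Delta,\alpha,\beta,\gamma,\varepsilon$. Each jump has a rate $w(\sigma,\sigma')\in[1/(Cn_0),1/n_0]$ and changes $\pi$ by a factor of at most $C$. The chain is irreducible, so $f=\mu_t/\pi$ is positive for $t>0$.

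Put $H_t=H(\mu_t\,|\,\nu_\lambda)$. Then
$$\frac{dH_t}{dt}=\sum_\sigma\sum_{\sigma'\sim\sigma}\pi(\sigma)w(\sigma,\sigma')f(\sigma)\log\frac{f(\sigma')}{f(\sigma)}.$$
The inequality $x\log(x'/x)\le x'-x-(\sqrt{x'}-\sqrt x)^2$ gives
$$\frac{dH_t}{dt}\le-\frac{\mathcal D(\mu_t)}C+\mathbb E_{\mu_t}\sum_{\sigma'\sim\sigma}\left(\frac{\pi(\sigma')}{\pi(\sigma)}w(\sigma',\sigma)-w(\sigma,\sigma')\right).\tag{8}$$
Each bracket is at most $C/n_0$. It vanishes if the mover's gain equals the change in $\Phi$, which always holds in case (a).

In case (b), the bracket vanishes whenever neither the origin nor the destination has an empty neighbor. Let $Y$ count the empty nodes that have an empty neighbor. At most $\Delta n_0^2+NY$ jumps then have a nonzero bracket.

A jump can create new nodes counted by $Y$ only if the mover has an empty neighbor. Such jumps occur at total rate at most $\Delta n_0$, and each creates at most $\Delta+1$ of these nodes. On the other hand, each empty node is filled at rate at least $N/(Cn_0)$. Therefore
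$$\frac d{dt}\mathbb E_{\mu_t}Y\le Cn_0-\frac N{Cn_0}\mathbb E_{\mu_t}Y,$$
and so $\mathbb E_{\mu_t}Y\le n_0e^{-t/C}+Cn_0^2/N$. The last term of (8) is thus at most $CN(\rho+e^{-t/C})$.

In both cases, Lemma 5.3 now gives
$$\frac{dH_t}{dt}\le-\frac{H_t-\eta N/2}{C\Gamma}+CN(\rho+e^{-t/C}).$$
We also have $H_0\le C(1+\Lambda)N$. Choose $\rho$ with $C^2\Gamma\rho\le\eta/4$. By Grönwall's inequality, $H_t/N$ is at most $3\eta/4$ plus a term that tends to zero as $t\to\infty$, uniformly in $N$. ∎

*Proof of Theorem 5.1.* Take $\delta$ from Proposition 4.2 with $\omega=1$. Let $M(\sigma)$ count the edges between enemies that have at least one strategic endpoint. At most $4n_0$ agents have an empty neighbor, so $|L-M/2|\le4n_0$. Moreover, $\Phi+(\alpha+\beta)M$ varies by at most $4\alpha n_0$ over the assignments. Hence, whenever $\alpha+\beta>0$,
$$L(\sigma)-L^*\le\frac{\max\Phi-\Phi(\sigma)}{2(\alpha+\beta)}+10n_0,\tag{9}$$
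where the maximum is over assignments.

Apply case (b) of Lemma 5.2 with $\eta=1$ and $(\alpha,\beta)=(1/4,0)$. There are at most $(k+1)^N$ assignments, so for $t\ge T$,
$$N\ge H(\mu_t\,|\,\pi)\ge\gamma\,\mathbb E_{\mu_t}[\max\Phi-\Phi]-N\log(k+1).$$
Set $\gamma_0=4(1+\log(k+1))/(\varepsilon\delta)$, and decrease $\rho$ so that $\rho\le\varepsilon\delta/20$. Then (9) gives $\mathbb E_{\mu_t}[L-L^*]\le\varepsilon\delta N$. By Markov's inequality, $L(\sigma^t)\le L^*+\delta N$ with probability at least $1-\varepsilon$. Since $n_0\le\delta N\le(\theta-\varepsilon)pN$, Proposition 4.2 applies. ∎

## 6 Variants and Extensions

### 6.1 Stochastic stability with linear utilities

With linear utilities, $\pi$ is the stationary distribution of the dynamics. The *stochastically stable* assignments, which are those that keep positive probability as $\gamma\to\infty$, are therefore the maximizers of $\Phi$. This is the solution concept under which Young and Zhang obtained segregation. Inequality (9) and Proposition 4.2 immediately give the opposite conclusion in our setting.

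**Corollary 6.1.** *Fix $k\ge2$ and $\varepsilon\in(0,1)$. For every sufficiently small $p>0$ there is $\delta>0$ such that the following holds w.h.p. on the grid. For all linear utilities with $\alpha+\beta>0$ and all $\varepsilon$-admissible populations with $n_0\le\delta N/10$, every stochastically stable assignment has $\mathrm{Seg}_\delta\le\varepsilon$.*

### 6.2 Two types on general topologies

With two types, monotonicity can replace the geometric arguments of Section 4. We then need neither the grid, nor small $p$, nor low noise.

**Theorem 6.2.** *Let $k=2$. Fix $a,\Delta$, coefficients $\alpha,\beta\ge0$, numbers $p,\varepsilon\in(0,1)$, and $\gamma\in(0,\infty)$. There are $\delta,\rho,T>0$ such that the following holds w.h.p. on every $(a,\Delta)$-separable topology. Take any $\varepsilon$-admissible population, with $n_1=n_2$ unless the topology is vertex-transitive. Suppose that either*

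- *utilities are linear with coefficients $\alpha,\beta$; or*
- *utilities are fractional, the topology is $\Delta$-regular, and $n_0\le\rho N$.*

*Then, from every initial assignment, $\Pr[\mathrm{Seg}_\delta(\sigma^t)>\varepsilon]\le\varepsilon$ for all $t\ge T$.*

*Proof.* In the fractional case, put $(\alpha,\beta)=(1/\Delta,0)$. Let $\zeta=\varepsilon^2/16$. We write $\nu[S]$ for the mean of $S$ under $\nu$, and reserve $\mathbb E$ for the average over $\xi$.

*Monotonicity.* Order the values of a node by $2<0<1$. In this order, an edge contributes to $\Phi$ according to the matrix
$$\begin{pmatrix}\alpha&0&-\beta\\0&0&0\\-\beta&0&\alpha\end{pmatrix}.$$
Its consecutive mixed differences are $\alpha,\beta,\beta,\alpha\ge0$. Hence $\nu_\lambda(\sigma\vee\tau)\,\nu_\lambda(\sigma\wedge\tau)\ge\nu_\lambda(\sigma)\,\nu_\lambda(\tau)$. By the theorem of Fortuin, Kasteleyn and Ginibre (1971), increasing functions are then nonnegatively correlated under $\nu_\lambda$. In particular, reweighting $\nu_\lambda$ by a positive increasing function cannot lower the probability of an increasing event.

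*Concentration under $\nu_\lambda$.* Fix $\lambda$, a set $A$, a type $c$ and a sign, and let $S=\pm n_c(A,\cdot)$. This function is monotone. Write $\nu=\nu_\lambda$, let $\tilde\nu\propto e^{hS}\nu$, and put $X(\xi)=\log\nu[e^{hS}]$.

The function $X$ is a difference of two log-partition functions. Deleting the edges of $\partial B$ changes each of them by at most $\gamma\max\{\alpha,\beta\}|\partial B|$. After the deletion they split into inside and outside terms, and the two inside terms differ by at most $h|B|$. So a fixed positive multiple of $X$ satisfies (2), uniformly in $\lambda$ and $S$.

Placing a stubborn agent at $v$ amounts to conditioning on $\sigma_v$. With both measures taken for $\xi^{v\to*}$, we therefore have
$$\left|\nabla_v^{12}X-\log\frac{\tilde\nu(\sigma_v=1)}{\nu(\sigma_v=1)}-\log\frac{\nu(\sigma_v=2)}{\tilde\nu(\sigma_v=2)}\right|\le h.$$
The error $h$ arises because $S$ does not count stubborn agents. By monotonicity, both logarithms have the same sign, and this sign does not depend on $\xi$. Also, $|\log x-\log x'|\ge|x-x'|$ on $(0,1]$. Theorem 3.2 thus provides $h\in(0,\zeta]$, independent of $\lambda$ and $S$, such that
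$$\mathbb E\tilde\nu[S]-\mathbb E\nu[S]\le\sum_v\big(|\mathbb E\nabla_v^{12}X|+h\big)\le2\zeta N.$$

By convexity in $h$, we have $X\le h\tilde\nu[S]$. McDiarmid's inequality now shows that $X\le h(\mathbb E\nu[S]+3\zeta N)$, except with probability $e^{-\Omega(N)}$, uniformly in $\lambda$ and $S$. When this bound holds, Markov's inequality gives
$$\nu\big(S>\mathbb E\nu[S]+4\zeta N\big)\le e^{-h\zeta N}.$$

Put $q_c(A)=\mathbb E\nu_\lambda[n_c(A,\cdot)]$. Call a state *$\lambda$-bad* if $|n_c(A,\sigma)-q_c(A)|>4\zeta N$ for some type $c$ and some $A\in\mathcal A_\delta$. By (1), there is $\delta>0$, independent of $\lambda$, such that for each $\lambda$, with probability $1-e^{-\Omega(N)}$,
$$\nu_\lambda(\lambda\text{-bad})\le e^{-h\zeta N/2}.\tag{10}$$

*Transfer to the dynamics.* Apply Lemma 5.2 with $\eta=\varepsilon h\zeta/10$. W.h.p., (10) holds at all points of a fixed finite $\eta$-net of $[-\Lambda,\Lambda]^2$. Rounding the vector $\lambda$ of that lemma to the net gives $H(\mu_t\,|\,\nu_\lambda)\le3\eta N$ for $t\ge T$. Every event $\mathcal E$ satisfies the entropy inequality
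$$\mu(\mathcal E)\,\log\frac1{\nu(\mathcal E)}\le H(\mu\,|\,\nu)+\log2.$$
So for large $N$, the assignment $\sigma^t$ is $\lambda$-bad with probability at most $\varepsilon$.

*Assignments that are not $\lambda$-bad.* Let $\sigma$ be such an assignment, and let $A\in\mathcal A_\delta$. If the topology is vertex-transitive, then $q_c(A)$ is proportional to $|A|$. It follows that $|n_c(A,\sigma)/n_c-|A|/N|\le8\zeta/\varepsilon$ for both types.

Otherwise $n_1=n_2$. By symmetry, assume that $\lambda_1\ge\lambda_2$. Then $\nu_{(\lambda_1,\lambda_2)}$ is an increasing reweighting of $\nu_{(\lambda_2,\lambda_1)}$. The law of $\xi$ is symmetric in the two types, so $q_1(\{v\})\ge q_2(\{v\})$ for every node $v$. Consequently,
$$0\le q_1(A)-q_2(A)\le q_1(V)-q_2(V)\le8\zeta N,$$
and $|n_1(A,\sigma)-n_2(A,\sigma)|\le16\zeta N$.

In both cases, $\mathrm{Seg}_\delta(\sigma)\le16\zeta/\varepsilon=\varepsilon$. ∎

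## 7 Conclusions

In the two-dimensional games studied here, large-scale segregation can be destroyed by an arbitrarily small density of agents who never move. With fractional utilities, a sufficient supply of empty nodes isolates these agents and makes segregation optimal again.

Several questions remain open. Our dynamic results for fractional utilities need a regular topology and a very small vacancy rate, and we do not know whether the threshold of Theorem 4.1 also governs the dynamics. Theorem 6.2 relies on monotonicity, and we have not extended it to three or more types.

Results for random fields suggest two further conjectures. The districts should only need to be exponentially large in a power of $1/p$ (compare Ding and Wirth, 2023). In three dimensions, segregation should survive a small density of stubborn agents (compare Bricmont and Kupiainen, 1988).

## A Proof of Lemma 5.3

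The constants $C$ depend only on $k,a,\Delta,\alpha,\beta,\gamma$. Let $\zeta>0$ be small. Choose $r$ so that $\mathcal P_r$ cuts at most $\zeta N$ edges. Let $\nu'$ be defined like $\nu_\lambda$, but with these edges deleted. It is a product over the parts of $\mathcal P_r$, and
$$H(\mu\,|\,\nu_\lambda)\le H(\mu\,|\,\nu')+C\zeta N.$$

**Choosing $\lambda$.** For $0\le c\le k$, put $\tilde n_c=(1-(k+1)\zeta)n_c+\zeta|U|$. This vector lies in the relative interior of the simplex of count vectors. The convex function $\log Z'(\lambda)-\sum_{c\ge1}\lambda_c\tilde n_c$, where $Z'$ normalizes $\nu'$, therefore has a minimizer. At this $\lambda$, the mean count vector under $\nu'$ is $\tilde{\mathbf n}$.

For every free node $v$, the ratio $\nu'(\sigma_v=c)/\nu'(\sigma_v=0)$ lies in $[e^{\lambda_c-C},e^{\lambda_c+C}]$. So does $\tilde n_c/\tilde n_0$. Hence $|\lambda_c|\le\Lambda:=C+\log(1/\zeta)$.

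**Random groups.** Let $m=\lceil\zeta^{-2}\rceil$. Divide the parts of $\mathcal P_r$ uniformly at random into groups of $m$ parts, with at most one smaller group. We identify a group $g$ with its set of at most $mr$ nodes. For large $N$ there are at most $4N/(mr)$ groups.

Let $\mathbf n_g(\sigma)$ be the count vector on the free nodes of $g$. Let $\nu'_g$ be the marginal of $\nu'$ on $g$, and let $\bar{\mathbf n}_g$ be the mean of $\mathbf n_g$ under it.

For a product measure $Q=\bigotimes_gQ_g$, subadditivity of entropy states that $H(P\,|\,Q)\le\sum_g\mathbb E_PH\big(P(\cdot\mid\sigma_{V\setminus g})\,|\,Q_g\big)$ (Boucheron, Lugosi and Massart, 2013, Chapter 4). Given all the group counts, $\nu'$ is still a product. Under $\mu$, the state outside $g$ determines $\mathbf n_g$. The chain rule and subadditivity thus give
$$H(\mu\,|\,\nu')\le\sum_g\mathbb E_\mu\log\frac1{\nu'_g(\mathbf n_g=\mathbf n_g(\sigma))}+\sum_g\mathbb E_\mu H\big(\mu(\cdot\mid\sigma_{V\setminus g})\,\big|\,\nu'_g(\cdot\mid\mathbf n_g)\big).\tag{11}$$

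**The first sum.** Fix an assignment $\sigma$. With probability at least $1/2$, a sample of $\nu'_g$ has counts within $\ell_1$-distance $Cr\sqrt m$ of $\bar{\mathbf n}_g$. Such a sample can be given the counts $\mathbf n_g(\sigma)$ by changing at most
$$d_g=\|\mathbf n_g(\sigma)-\bar{\mathbf n}_g\|_1+Cr\sqrt m$$
nodes. Each change alters its probability by a factor of at most $e^{C+2\Lambda}$. A given state lies within Hamming distance $d_g$ of at most $\zeta^{-d_g}(1+k\zeta)^{|g|}$ states. It follows that
$$\log\frac1{\nu'_g(\mathbf n_g=\mathbf n_g(\sigma))}\le1+k\zeta|g|+Cd_g\log(1/\zeta).$$

Now average over the random grouping. The vector $\mathbf n_g(\sigma)-\bar{\mathbf n}_g$ is a sum of at most $m$ vectors, sampled without replacement from a list with one vector per part. The entries of these vectors are bounded by $r$, and the list sums to $\mathbf n-\tilde{\mathbf n}$. Each coordinate of the sample sum therefore has variance at most $mr^2$. The expected value of $\sum_gd_g$ is at most
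$$\|\mathbf n-\tilde{\mathbf n}\|_1+\frac{4N}{mr}\,Cr\sqrt m\le C\zeta N.$$
So for some grouping, the first sum in (11) is at most $C\zeta\log(1/\zeta)N$. Fix this grouping.

**The second sum.** The measures $\nu'_g(\cdot\mid\mathbf n_g)$ and $Q=\pi(\cdot\mid\sigma_{V\setminus g})$ have the same support. The logarithm of their ratio is bounded by $C$ times the number of deleted edges that meet $g$. Replacing the first measure by $Q$ in every term therefore costs at most $C\zeta N$.

Every atom of $Q$ has mass at least some $q>0$ that depends only on $mr$ and $C$. For a distribution $P$ with density $\varphi=P/Q$,
$$H(P\,|\,Q)\le\operatorname{Var}_Q\varphi\le\frac4q\max_{x,x'}\Big(\sqrt{\varphi(x)}-\sqrt{\varphi(x')}\Big)^2.$$
Let $\sigma^{uv}$ be $\sigma$ with the contents of the free nodes $u$ and $v$ exchanged, and put
$$\mathcal D_{uv}=\mathbb E_\pi\Big(\sqrt{f(\sigma^{uv})}-\sqrt{f(\sigma)}\Big)^2.$$
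Any two atoms of $Q$ are joined by at most $mr$ exchanges inside $g$. Apply the bound on $H(P\,|\,Q)$ to $P=\mu(\cdot\mid\sigma_{V\setminus g})$, and average over the state outside $g$. The second sum in (11) is then at most
$$C\zeta N+\frac{4(mr)^2}{q^2}\sum_g\sum_{u,v\in g\cap U}\mathcal D_{uv}.$$

**From exchanges to jumps.** An exchange changes $\pi$ by a factor of at most $C$. For distinct free nodes we have $(u\,v)=(u\,x)(v\,x)(u\,x)$, so $\mathcal D_{uv}\le C(\mathcal D_{ux}+\mathcal D_{vx})$. This bound is trivial for $x\in\{u,v\}$. Averaging over $x\in U$ gives
$$\sum_g\sum_{u,v\in g\cap U}\mathcal D_{uv}\le\frac{Cmr}{|U|}\sum_{u,x\in U}\mathcal D_{ux}.$$

In the last sum, exchanges that involve an empty node are jumps or change nothing. They contribute at most $2n_0\mathcal D(\mu)$. An exchange of two occupied nodes $u,x$ can be carried out through any empty node $z$, by the jumps $u\to z$, $x\to u$ and $z\to x$. Apply Cauchy–Schwarz to these three steps, and average over the $n_0$ choices of $z$. A given jump from a given assignment occurs as a given step for at most $|U|$ tuples $(\sigma,u,x,z)$, because the third node determines the tuple. Hence
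$$\sum_{u,x\in U}\mathcal D_{ux}\le C|U|\,\mathcal D(\mu).$$

Altogether, $H(\mu\,|\,\nu_\lambda)\le C\zeta\log(1/\zeta)N+\Gamma\mathcal D(\mu)$, where $\Gamma$ depends on $\zeta$ but not on $N$, $\xi$ or the population. Choosing $\zeta$ with $C\zeta\log(1/\zeta)\le\eta/2$ proves the lemma. ∎
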